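# Emptying the Dark States of the Tavis-Cummings Model with a Single Photon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dark states of the Tavis-Cummings model never radiate, and in the associated linear system no input can affect them. We ask whether, in the nonlinear model, one incident photon can release all the excitations of such a state. The cavity output is assumed to be the only loss channel. For a stationary dark state, we show that the probability of complete release is always below one. It is positive exactly when the state has a component that is symmetric under exchanges of identical atoms. We then take $N$ atoms of a common frequency and fix an excitation number $1\le n\le N/2$. If, and only if, their couplings are distinct in modulus, one can add atoms holding one further excitation and retune the cavity so that one fixed single-photon pulse empties every $n$-excitation dark state with probability at least $1-\varepsilon$. For almost all couplings, $n+4$ added atoms suffice. The resulting time-invariant system is an on-demand quantum memory, holding $N-O(\log N)$ qubits when $N=2n$. The construction is asymptotic and gives no bound on the readout time.

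**Index Terms.** Quantum control, Tavis-Cummings model, dark states, single-photon states, quantum memory.

## I. Introduction

Since the work of Dicke [1], it has been known that atoms coupled to a common field can hold energy without radiating it. In the Tavis-Cummings model [2], such dark states survive indefinitely even when the cavity is lossy. Dong, Zhang, Wu and Wu [3] identified the single-excitation dark states with the uncontrollable and unobservable part of a linear passive system. They also computed the response of the ground state to a single photon. In simulations with three identical atoms, one of them excited, they noticed that an incident photon does not change the final excitation probability [3, Sec. V-B].

This observation suggests a question. *Can one photon empty a dark state that holds many excitations, and can the same photon pulse empty every state of a large dark subspace?*

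Dark states are usually accessed by switching a coupling or a detuning [4], [5], or by addressing atoms locally [6], [7]. The preparation of multi-excitation dark states from atomic initial states is studied in [8]. Other effects of unequal couplings are studied in [9], [10].

The closest work to ours is that of Cotrufo and Alù [11]. In a system with one dark state containing one excitation, they showed that two photons can load the state and one photon can release it, with efficiency close to but not equal to one. Related two-photon loading results for waveguides with delay appear in [12], [13]. These results concern one stored excitation. We know of no earlier result in which one photon reads out arbitrarily many excitations, or an entire multi-excitation dark subspace. Our contributions are as follows.

In Section III, we treat an arbitrary Tavis-Cummings model. Theorem 3.1 determines which stationary dark states a single photon can empty with positive probability. If no two atoms are identical, all of them can be emptied, however many excitations they hold.

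In Section IV, we make the probability close to one. Theorem 4.1 applies to the whole $n$-excitation dark subspace of any ensemble with a common frequency and distinct couplings. We add auxiliary atoms, which hold one more dark excitation, and we choose the frequency and decay rate of the cavity. One photon then comes in and, with probability at least $1-\varepsilon$, all $n+2$ photons go out. Corollary 4.1 turns this into a memory in which no parameter ever varies in time.

*Notation.* We set $\hbar=1$ and write $\dagger$ for the adjoint. For atom $j$, $\sigma_j^\pm$ are the ladder operators and $\hat n_j=\sigma_j^+\sigma_j^-$. The vector $|0\rangle$ has no excitations. *Sector $n$* is the finite-dimensional space with $n$ excitations. A state of some of the atoms is extended to the whole system by leaving the other atoms and the cavity unexcited. Inner products are linear in the second argument.

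## II. Preliminaries

### A. The model and its dark states

The Hamiltonian and the coupling operator are
$$H=\omega_ra^\dagger a+\Omega+a^\dagger J^-+aJ^+,\qquad L=\sqrt\kappa\,a,$$
where $\kappa>0$, $\Omega=\sum_j\omega_j\hat n_j$ and $J^\pm=\sum_j\Gamma_j\sigma_j^\pm$. The couplings are real and nonzero. Changing the signs of some $\sigma_j^\pm$, we take $\Gamma_j>0$. Put
$$K=H-\tfrac{i\kappa}{2}a^\dagger a,\qquad Z=\sum_j\Gamma_j^2\hat n_j .$$
Then
$$J^-J^+=J^+J^-+\sum_j\Gamma_j^2-2Z.\tag{1}$$

The *dark subspace* $\mathcal D_n$ is the largest $H$-invariant subspace of $\ker a$ in sector $n$. Let $\tilde\omega_\alpha$ be the distinct atomic frequencies, and let $J_\alpha^\pm$ be the corresponding parts of $J^\pm$. Since $e^{i\Omega t}J^-e^{-i\Omega t}=\sum_\alpha e^{-i\tilde\omega_\alpha t}J_\alpha^-$, a vector is dark if and only if it is annihilated by $a$ and by every $J_\alpha^-$. We call a dark eigenvector of $H$ *stationary*. When the atoms have a common frequency, every vector of $\mathcal D_n$ is stationary.

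The subspace $\mathcal D_n$ reduces $K$. If $K\phi=E\phi$, then $\operatorname{Im}E\,\|\phi\|^2=-\frac\kappa2\|a\phi\|^2$. Hence all eigenvalues of $K$ on $\mathcal D_n^\perp$ have negative imaginary part.

### B. Response of a dark state to a single photon

With vacuum input, a unit vector $\psi$ in sector $n$ eventually emits $n$ photons with probability $\langle\psi,P_n\psi\rangle$, where
$$P_0=1,\qquad P_n=\kappa\int_0^\infty e^{iK^\dagger t}a^\dagger P_{n-1}a\,e^{-iKt}\,dt .\tag{2}$$
This follows from the product formula for photon amplitudes in [3, Sec. VI-B]. The operator $P=\bigoplus_nP_n$ satisfies $0\le P\le I$, and $P_n\mathcal D_n=0$ for $n\ge1$. Integrating the time derivative of the integrand in (2) gives
$$i(K^\dagger P-PK)+\kappa a^\dagger Pa=0.\tag{3}$$
The identity operator also satisfies (3), and therefore so does $Q=I-P$.

Let $p(D,\xi)$ be the probability that the system ends in $|0\rangle$ when it starts in $D$ and is driven by a single photon $|1_\xi\rangle$ with pulse shape $\xi$. Write $\hat\xi(\omega)=(2\pi)^{-1/2}\int e^{i\omega t}\xi(t)\,dt$, and define
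$$G(z)=I-i\kappa\,a(z-K)^{-1}a^\dagger .$$
For dark $D$, the vector $a^\dagger D$ is orthogonal to the dark subspace. Thus $G(z)D$ is defined for all real $z$.

**Lemma 2.1.** *For real $z$, $G(z)$ is isometric on $\mathcal D_n$. If $D\in\mathcal D_n$ is a unit vector and $HD=ED$, then*
$$p(D,\xi)=\int|\hat\xi(z-E)|^2\,\langle G(z)D,\,P_nG(z)D\rangle\,dz.\tag{4}$$

*Proof.* Put $u=(z-K)^{-1}a^\dagger D$. Then $\operatorname{Im}\langle D,au\rangle=-\frac\kappa2\|au\|^2$, so $\|D-i\kappa au\|=\|D\|$.

Until the first output photon is detected, there are two possibilities. Either the input photon has not arrived and the system is in $e^{-iEt}D$, or it has been absorbed. In the second case the amplitude $\phi(t)$ obeys
$$\dot\phi=-iK\phi-\sqrt\kappa\,\xi(t)e^{-iEt}a^\dagger D .$$
A first detection at time $t$ leaves the system in the unnormalized state $\chi(t)=\xi(t)e^{-iEt}D+\sqrt\kappa\,a\phi(t)$, and the remaining input is vacuum. Hence $p=\int\langle\chi,P_n\chi\rangle\,dt$. Since $\hat\chi(z)=\hat\xi(z-E)G(z)D$, Plancherel's theorem gives (4). $\square$

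For $D=|0\rangle$, $G(z)$ is the transfer function of [3] evaluated at $s=-iz$.

## III. Release in a Given Model

### A. A necessary and sufficient condition

Call two atoms *identical* if they have the same pair $(\omega_j,\Gamma_j)$. Let $\mathcal S$ be the space of vectors fixed by all permutations of identical atoms. These permutations commute with $\Omega$, $J_\alpha^\pm$, $K$, $a$ and $P$.

**Lemma 3.1.** *Let $Y=\sum_jc_j\Gamma_j^2\hat n_j$, where $c_j\ne0$ depends only on $\omega_j$. For $n\ge1$, the space $\mathcal D_n\cap\mathcal S$ contains no eigenvector of $Y$.*

*Proof.* Suppose that $D$ is such an eigenvector. If $XD=0$, then $[X,Y]D=0$. Starting from $X=J_\alpha^-$, we obtain
$$\sum_{j:\,\omega_j=\tilde\omega_\alpha}\Gamma_j^{2l+1}\sigma_j^-D=0\qquad(l\ge0).$$
By Vandermonde's determinant, $\sum_{j\in C}\sigma_j^-D=0$ for each class $C$ of identical atoms. Among the symmetric states of $C$, this operator annihilates only the unexcited one. So $D$ has no excitations, a contradiction. $\square$

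**Lemma 3.2.** *For $n\ge1$, $\ker P_n\cap\mathcal S=\mathcal D_n\cap\mathcal S$.*

*Proof.* We work in $\mathcal S$ and use induction on $n$. By (2), $\ker P_n$ consists of the vectors $\psi$ such that $ae^{-iKt}\psi\in\ker P_{n-1}$ for all $t\geq 0$. It is $K$-invariant and contains $\mathcal D_n$.

Suppose that it is larger. Then it contains an eigenvector $\phi\perp\mathcal D_n$ of $K$, with a nonreal eigenvalue $E$. The vector $x=a\phi$ is nonzero and lies in $\ker P_{n-1}$. For $n=1$ this is impossible.

For $n\ge2$, the induction hypothesis shows that $x$ is dark. Thus $\phi=a^\dagger x+y$ with $ay=0$, and the eigenvalue equation reads
$$(E-\Omega)y=J^+x,\qquad \left(E-\Omega-\omega_r+\tfrac{i\kappa}2\right)x=J^-y .$$
Decompose $x=\sum_ex_e$ with $\Omega x_e=ex_e$. Each $x_e$ is dark and symmetric. Eliminating $y$ gives
$$\left(E-e-\omega_r+\tfrac{i\kappa}2\right)x_e=\sum_j\frac{\Gamma_j^2(1-2\hat n_j)}{E-e-\omega_j}\,x_e .$$
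By Lemma 3.1, every $x_e$ vanishes. This contradicts $x\ne0$. $\square$

**Theorem 3.1.** *Let $D$ be a stationary dark unit vector with $n\ge1$ excitations, and let $\xi$ be any single-photon pulse shape.*

1. *$p(D,\xi)<1$.*
2. *$p(D,\xi)>0$ if and only if $D$ is not orthogonal to $\mathcal S$.*
3. *If $D\perp\mathcal S$, no input state whatever brings the system to $|0\rangle$ with positive probability.*

*Proof.* Since $P_nD=0$ and $P_n\le I$, we have
$$\langle GD,P_nGD\rangle\le1-|\langle D,GD\rangle|^2 .$$
The rational function $\langle D,G(z)D\rangle$ tends to $1$ at infinity, so it has finitely many zeros. With (4), this proves 1).

The joint evolution of the system and the field commutes with permutations of identical atoms, and $|0\rangle\in\mathcal S$. This proves 3) and the necessity in 2).

Finally, suppose that $p(D,\xi)=0$. By (4), the rational function $P_nG(z)D$ vanishes on a set of positive measure, and hence identically. Its expansion at infinity gives $P_naK^la^\dagger D=0$ for all $l\ge0$. Thus $a^\dagger D\in\ker P_{n+1}$. Let $D'$ be the projection of $D$ onto $\mathcal S$. By Lemma 3.2, $a^\dagger D'$ is dark. Therefore $D'=aa^\dagger D'=0$. $\square$

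**Remark 3.1.** When all atoms are identical, as in [3, Sec. V-B], every excited dark state is orthogonal to $\mathcal S$. When no two are identical, $\mathcal S$ is the whole space. Models of the two kinds can have the same linear transfer function, since at a common frequency that function depends on the couplings only through $\sum_j\Gamma_j^2$.

### B. The single-excitation case

Let $N=2$ and $\omega_1=\omega_2=\omega_r=0$, and put $g^2=\Gamma_1^2+\Gamma_2^2$. The dark state is $D=(\Gamma_2,-\Gamma_1)/g$, and $P_1=I-|D\rangle\langle D|$.

Let $\alpha$, $v\in\mathbb C^2$ and $c$ be the components of $-K^{-1}a^\dagger D$ with two, one and zero cavity photons. With $\Gamma=(\Gamma_1,\Gamma_2)$ and $\Gamma'=(\Gamma_2,\Gamma_1)$, they satisfy
$$\Gamma'\cdot v=0,\qquad i\kappa\alpha=\sqrt2\,\Gamma\cdot v,\qquad \tfrac{i\kappa}2v-\sqrt2\alpha\Gamma-c\Gamma'=D .$$
Solving these equations gives
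$$\langle D,G(0)D\rangle=1-\frac{8\kappa^2\Gamma_1^2\Gamma_2^2}{\kappa^2g^4+4g^2(\Gamma_1^2-\Gamma_2^2)^2}.$$
If $1<\Gamma_2/\Gamma_1<1+\sqrt2$, this vanishes for one value of $\kappa$. Long resonant pulses then have $p\to1$. For the round values $\Gamma_1=1$ and $\Gamma_2=\kappa=1.5$, the limit is approximately $0.993$. This is the Tavis-Cummings counterpart of the effect in [11].

**Remark 3.2.** Tuning the cavity alone does not suffice for larger subspaces. For $N$ atoms of a common frequency, $P_1$ has rank two. By Lemma 2.1, the average of $p(D,\xi)$ over an orthonormal basis of $\mathcal D_1$ is at most $2/(N-1)$, for all $\kappa$, $\omega_r$ and $\xi$.

## IV. Release of an Entire Dark Subspace

### A. The construction

Fix $N$ *storage atoms* with distinct couplings and a common frequency, which we set to zero by passing to a rotating frame. Fix $1\le n\le N/2$. Operators of these atoms carry the subscript $s$, and $h_s=J_s^+J_s^-$.

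From now on, $\mathcal D_n$ denotes the dark subspace of the storage atoms, and $\Pi$ is the projection onto it. Let $m$ be the largest multiplicity of an eigenvalue of $\Pi Z_s\Pi$ on $\mathcal D_n$. By Proposition A.2, $m=1$ for almost all couplings.

We choose
$$\omega_r=-1/\eta,\qquad\kappa=\eta k,\qquad\omega_j=\eta\varpi_j,\tag{5}$$
with $\eta$ small, and we add two kinds of atoms.

* Three *latch atoms* have rescaled frequencies $(\nu,\nu,\nu+\mu)$ and couplings $\gamma b$, where $b=(r,1,1)/\sqrt{r^2+2}$ and $r>1$.
* The *drain atoms* form disjoint sets $O_1,\dots,O_m$ of size $n+1$. Each has coupling $\zeta$. Their rescaled frequencies are numbers $\nu_i$ satisfying $\sum_{i\in O_t}\nu_i=\nu$, except that one atom of each $O_t$ is shifted by a small amount $\delta_t$.

Identify sector 1 of the latch with $\mathbb C^3$. The vectors $b$,
$$f=\frac{(1,-r,0)}{\sqrt{r^2+1}},\qquad f'=\frac{(-r,-1,r^2+1)}{\sqrt{(r^2+1)(r^2+2)}}$$
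form an orthonormal basis. Writing $\hat n_*$ for the occupation of the third latch atom, we have
$$\hat n_*f=0,\qquad \hat n_*f'=\beta f'+\beta'b,\qquad\beta,\beta'>0.\tag{6}$$

The stored states are $f\otimes D$ with $D\in\mathcal D_n$. They are exactly dark for all parameter values, and they all have energy $\eta\nu$. The incident photon will change $f$ into $f'$. The state $f'\otimes D$ is not quite dark. It will mix resonantly with states in which all $n+1$ excitations are in drain atoms, and those states radiate much faster.

The *core* consists of the storage and latch atoms with $\mu=0$. Its operators carry the subscript $c$.

### B. The limit of a far-detuned cavity

Put $h=\sum_j\varpi_j\hat n_j+J^+J^-$. By compactness, $Q=I-P$ converges on sectors $0,\dots,n+1$ along some sequence $\eta\to0$. Let $q$ be the compression of this limit to the states with an empty cavity. Then $0\le q\le I$ and $q|0\rangle=0$. The second part of the next lemma is a stationary form of weak-coupling averaging [14].

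**Lemma 4.1.** *Fix $k>0$, $x\in\mathbb R$, the couplings and the $\varpi_j$.*

1. *Let $z_\eta=-1/\eta+\eta(x-\sum_j\Gamma_j^2)$. On states with an empty cavity, in each sector,*
$$G(z_\eta)\to C:=I-ik\,(x-h-2Z+ik/2)^{-1}.$$
2. *The operator $q$ commutes with $h$. For every spectral projection $\Lambda$ of $h$ in one of the sectors $1,\dots,n+1$,*
$$\operatorname{Tr}(\Lambda J^+J^-\Lambda q)=\operatorname{Tr}(\Lambda J^+qJ^-\Lambda).\tag{7}$$

*Proof.* By (5),
$$\eta K=-a^\dagger a+\eta(a^\dagger J^-+aJ^+)+\eta^2\Big(\sum_j\varpi_j\hat n_j-\tfrac{ik}2a^\dagger a\Big).$$
Apply Proposition A.1 to each eigenvalue $-l$ of $-a^\dagger a$. A similarity $I+O(\eta)$ makes $\eta K$ block diagonal, with blocks
$$-l+\eta^2\left(h-l[J^-,J^+]-\tfrac{ikl}2\right)+O(\eta^3).$$
In $\kappa(z_\eta-K)^{-1}$, only the block $l=1$ has a nonzero limit. Together with (1), this proves 1).

For $l=0$, the map of Proposition A.1 is $W=I+\eta a^\dagger J^-+O(\eta^2)$. Define
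$$T=W(W^\dagger W)^{-1/2},\quad \ell=aT/\eta,\quad h_\eta=T^\dagger HT/\eta,\quad q_\eta=T^\dagger QT .$$
The isometry $T$ has a $K$-invariant range. Moreover, $\ell\to J^-$, $h_\eta\to h$ and $q_\eta\to q$. Compressing (3), written for $Q$, gives
$$i[h_\eta,q_\eta]+\eta^2k\left(\ell^\dagger Q\ell-\tfrac12\ell^\dagger\ell\,q_\eta-\tfrac12q_\eta\ell^\dagger\ell\right)=0 .$$
In the limit, $[h,q]=0$. Next, take the trace against the spectral projection of $h_\eta$ that converges to $\Lambda$. The commutator drops out. Dividing by $\eta^2k$ and passing to the limit gives (7). $\square$

### C. Opening the latch

This step uses a conditional phase on reflection, as in the gate of Duan and Kimble [15].

**Lemma 4.2.** *Given $\varepsilon>0$, there are $r$, $k_0$ and $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$, let $\nu$ be arbitrary, and set $k=\gamma^2k_0$ and $x=\nu+2\gamma^2b_2^2$. Then the operator $C_c$ given by Lemma 4.1 for the core satisfies*
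$$\operatorname{dist}\big(C_c(f\otimes D),\,f'\otimes\mathcal D_n\big)^2\le\varepsilon/2$$
*for every unit vector $D\in\mathcal D_n$.*

*Proof.* The terms of $h_c+2Z_c$ that involve storage atoms have norm $O(\gamma)$, independently of $\nu$. The resolvent in $C_c$ has norm at most $2/k$. For fixed $r$ and $k_0$, dropping these terms therefore changes $C_c$ by $O(1/\gamma)$. The remaining operator acts on $f$ as
$$I-ik_0\left(2b_2^2-bb^\top-2\operatorname{diag}(b_i^2)+ik_0/2\right)^{-1}.\tag{8}$$

The matrix $2b_2^2-bb^\top-2\operatorname{diag}(b_i^2)$ annihilates $(0,1,-1)$. On the orthogonal complement, its determinant is $4b_2^2(b_1^2-b_2^2)\ne0$. As $k_0\to0$, (8) thus tends to the reflection that exchanges coordinates 2 and 3.

The image of $f$ under this exchange is orthogonal to $b$, and its inner product with $f$ is $1/(r^2+1)$. Choose $r$ large, then $k_0$ small, and then $\gamma_0$ large. $\square$

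### D. Choosing the frequencies

For $\lambda\in\mathbb R^n$, write $R_s(z)=(z-h_s)^{-1}$ and define the rational function
$$\Phi(\lambda)=\sum_{\tau\in S_n}R_s(\lambda_{\tau1}+\dots+\lambda_{\tau n})J_s^+\cdots R_s(\lambda_{\tau1}+\lambda_{\tau2})J_s^+R_s(\lambda_{\tau1})J_s^+|0\rangle .$$

**Lemma 4.3.** *For almost all $\lambda^1,\dots,\lambda^m\in\mathbb R^n$, the pair*
$$\big(\Pi Z_s\Pi,\ [\Pi Z_s\Phi(\lambda^1),\dots,\Pi Z_s\Phi(\lambda^m)]\big)\tag{9}$$
*is controllable on $\mathcal D_n$.*

*Proof.* The function $i^n\Phi$ is the Fourier–Laplace transform of the bounded symmetric function on $[0,\infty)^n$ that equals
$$e^{-ih_st_n}J_s^+e^{-ih_s(t_{n-1}-t_n)}J_s^+\cdots e^{-ih_s(t_1-t_2)}J_s^+|0\rangle$$
for $t_1>\dots>t_n$. By uniqueness of the transform, the values of the two functions have the same span $\mathcal R_n$. Since $h_sJ_s^+=J_s^+(J_s^-J_s^+)$, we have $\mathcal R_n=J_s^+\mathcal V$, where $\mathcal V$ is the smallest $J_s^-J_s^+$-invariant subspace containing $\mathcal R_{n-1}$.

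We claim that $\mathcal R_n$ is the range of $J_s^+$ in sector $n$, which is $\mathcal D_n^\perp$. This is clear for $n=1$. For $n\ge2$, induction shows that $\mathcal V^\perp$ is a $J_s^-J_s^+$-invariant subspace of $\mathcal D_{n-1}$. By (1), it is $Z_s$-invariant, so Lemma 3.1 forces it to be zero. The claim follows.

Let $\mathcal X$ be an eigenspace of $\Pi Z_s\Pi$. If $D\in\mathcal X$ is orthogonal to every $Z_s\Phi(\lambda)$, the claim gives $Z_sD\in\mathcal D_n$. Then $Z_sD$ is a multiple of $D$, and $D=0$ by Lemma 3.1. So the projections of the vectors $Z_s\Phi(\lambda)$ span $\mathcal X$.

Since $\dim\mathcal X\le m$, some $m$ of these projections span $\mathcal X$. By rationality, almost every choice of $m$ does. This holds for all the eigenspaces at once, and the Hautus test applies. $\square$

For a set $A$ of drain atoms, put $\nu_A=\sum_{i\in A}\nu_i$. Let $\mathcal K=\operatorname{span}\{f,f'\}\otimes\mathcal D_n$. This space is annihilated by $J_c^-$ and by $\nu-h_c$. Let $R_c$ be the inverse of $\nu-h_c$ on $\mathcal K^\perp$ in sector $n+1$ of the core, when that inverse exists.

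For $B\subseteq O_t$, define core vectors by
$$v_\emptyset=|0\rangle,\qquad v_B=(\nu_B-h_c)^{-1}J_c^+\sum_{i\in B}v_{B\setminus i},\tag{10}$$
using $R_c$ as the inverse when $B=O_t$. Write $b\otimes\pi v$ for the component of a vector $v$ in $b\otimes\mathcal D_n$, and put
$$MD=\pi R_c(b\otimes D),\qquad y_t=\pi v_{O_t}.$$
The free parameters in the next lemma are $\gamma>0$, $\nu>0$, and $n$ of the frequencies in each $O_t$.

**Lemma 4.4.** *For fixed $r$ and almost all values of the free parameters, the following hold.*

* *(a) $R_c$ exists.*
* *(b) Let $A\ne A'$ be sets of at most $n+1$ drain atoms, not both in $\{\emptyset,O_1,\dots,O_m\}$. Then $\nu_A-\nu_{A'}\notin\operatorname{spec}h_c$.*
* *(c) Each number $c_i=1+\langle0|J_c^-(\nu_i-h_c)^{-1}J_c^+|0\rangle$ is nonzero.*
* *(d) The pair $(M,[y_1,\dots,y_m])$ is controllable on $\mathcal D_n$.*

*Proof.* Fix $\gamma$ and $\nu$. Each difference in (b) is a nonconstant affine function of the free drain frequencies. Each $c_i$ is rational in $\nu_i$ and tends to $1$ at infinity. So (b) and (c) exclude only a null set.

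Conditions (a) and (d) are rank conditions on rational matrices. It is enough to verify them at one point, which we find by taking $\nu$ large and then $\gamma$ small.

Choose the free frequencies $\lambda^t$ of $O_t$ so that (9) is controllable. Require also that no nonempty subsum of any $\lambda^t$ lies in $\pm\operatorname{spec}h_s$. For large $\nu$, the vectors $v_B$ with $B\subsetneq O_t$ are then continuous at $\gamma=0$.

Let $\mathcal C$ be the orthogonal complement of $\mathbb C^3\otimes\mathcal D_n$ in sector $n+1$ of the core, with projection $\Pi_{\mathcal C}$. For $u$ in sector $n$ and $D\in\mathcal D_n$, consider the equation
$$(\nu-h_c)v=J_c^+u+\gamma\,b\otimes D,\qquad v=\gamma^{-1}b\otimes d+v',$$
with unknowns $d\in\mathcal D_n$ and $v'\in\mathcal C$. Since $J_c^-(b\otimes d)=\gamma d$, it is equivalent to
$$\Pi_{\mathcal C}\big[(\nu-h_c)v'-J_c^+(u+d)\big]=0,\qquad \Pi(J_c^-v'+u+d)+D=0.\tag{11}$$

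System (11) is regular at $\gamma=0$. There, $\nu-h_c$ is invertible on $\mathcal C$ if $\nu>\|h_s\|$. For $u$ with an unexcited latch, the solution at $\gamma=0$ is unique and has
$$d=-(\Pi S\Pi)^{-1}(\Pi Su+D),\qquad S=I+J_s^-R_s(\nu)J_s^+\ge I .$$
In particular, the homogeneous system has only the zero solution. So (a) holds for small $\gamma$. As $\gamma\to0$,
$$\gamma^2M\to-(\Pi S\Pi)^{-1},\qquad\gamma y_t\to-(\Pi S\Pi)^{-1}\Pi Su_t,$$
where $u_t=\sum_{i\in O_t}v_{O_t\setminus i}$ is evaluated at $\gamma=0$.

It remains to show that $(\Pi S\Pi,[\Pi Su_1,\dots,\Pi Su_m])$ is controllable for large $\nu$. Each $u_t$ lies in the range of $J_s^+$, so $\Pi u_t=0$. As $\nu\to\infty$, the terms of $u_t$ that involve the dependent frequency of $O_t$ are $O(1/\nu)$. Hence $u_t\to\Phi(\lambda^t)$. By (1),
$$\nu(\Pi S\Pi-\Pi)\to\Pi\Big(\sum_{j=1}^N\Gamma_j^2-2Z_s\Big)\Pi,\qquad\nu\,\Pi Su_t\to-2\Pi Z_s\Phi(\lambda^t).$$
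The limiting pair is controllable because (9) is. Controllability is an open condition, so (d) follows. $\square$

### E. Draining the stored state

Fix parameters satisfying Lemma 4.4, and set $\mu=\zeta^{n+1}$. For each $\zeta$, let $q_\zeta$ be an operator $q$ as in Subsection IV-B.

**Lemma 4.5.** *There are shifts $\delta_t(\zeta)\to0$ such that every limit point $q_0$ of $q_\zeta$, as $\zeta\to0$, annihilates $f'\otimes\mathcal D_n$.*

*Proof.* Let $|A\rangle$ be the state in which exactly the drain atoms in $A$ are excited. For now, give the drain atoms independent couplings $g_i$. Then $h=h^0+V$, where $h^0=h_c+\sum_i\nu_i\hat n_i$ and
$$V=\mu\hat n_*+\sum_t\delta_t\hat n_{i_t}+\sum_ig_i(\sigma_i^+J_c^-+\sigma_i^-J_c^+)+\sum_{i,l}g_ig_l\sigma_i^+\sigma_l^- .$$
Here $i_t$ is the shifted atom of $O_t$.

In sector $n+1$, remove the reducing subspace $f\otimes\mathcal D_n$. By (a) and (b), the remaining eigenspace of $h^0$ at $\nu$ is
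$$\mathcal E=(f'\otimes\mathcal D_n)\oplus\operatorname{span}\{|O_1\rangle,\dots,|O_m\rangle\}.$$
Proposition A.1 gives $W$ and $\hat h$ with $hW=W(\nu+\hat h)$. Both are real and analytic in $(\mu,\delta,g)$. We use the following three facts.

* (i) Conjugation by $1-2\hat n_i$ changes the sign of $g_i$. Hence a matrix element of $W$ or $\hat h$ between drain configurations that differ at $i$ is divisible by $g_i$.
* (ii) For $s\in f'\otimes\mathcal D_n$, we have $Vs=\mu\hat n_*s$. Thus $Ws=s$ and $\hat hs=0$ when $\mu=0$. Also, $\langle s,\hat h\psi\rangle=\mu\langle\hat n_*s,W\psi\rangle$ for all $\psi\in\mathcal E$.
* (iii) When $g=0$, we have $W|O_t\rangle=|O_t\rangle$ and $\hat h|O_t\rangle=\delta_t|O_t\rangle$.

Now put $g_i=\zeta$ and $\mu=\zeta^{n+1}$.

*Step 1: the effective Hamiltonian.* By (iii) and the implicit function theorem, we can choose $\delta(\zeta)\to0$ so that $\langle O_t|\hat h|O_t\rangle=\beta\mu$ for all $t$. By (i) and (ii), all other matrix elements of $\hat h$ that involve some $|O_t\rangle$ are $O(\mu^2)$.

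Let $s=f'\otimes D$ and $s'=f'\otimes D'$. By (ii), (6) and (A.1),
$$Ws=s+\mu\big(\beta'R_c(b\otimes D)+o(1)\big).$$
Therefore
$$\langle s',\hat hs\rangle=\beta\mu\langle D',D\rangle+\mu^2\big(\beta'^2\langle D',MD\rangle+o(1)\big).\tag{12}$$

For $B\subseteq O_t$, let $w_B$ be the core component of $W|O_t\rangle$ with drain configuration $O_t\setminus B$. By (i), $w_B=O(\zeta^{|B|})$. Take this component of (A.1), for $B\neq\emptyset$.

The term $W\hat h|O_t\rangle=\beta\mu W|O_t\rangle+O(\mu^2)$ contributes $o(\zeta^{|B|})$. By (i), the only contribution of order $\zeta^{|B|}$ from $VW|O_t\rangle$ is $\zeta J_c^+\sum_{i\in B}w_{B\setminus i}$. Induction on $|B|$ and (10) give $w_B=\zeta^{|B|}(v_B+o(1))$. Using (ii), we obtain
$$\langle s,\hat h\,|O_t\rangle\rangle=\mu^2\big(\beta'\langle D,y_t\rangle+o(1)\big).\tag{13}$$

Thus $(\hat h-\beta\mu)/\mu^2$ is bounded. Passing to a subsequence along which $q_\zeta\to q_0$, we may assume that it converges to an operator $\hat M$.

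The eigenvalues of $h$ on the range of $W$ are $\nu+\beta\mu+O(\mu^2)$. They differ from the eigenvalue $\nu$ on $f\otimes\mathcal D_n$. This range is therefore a spectral subspace of $h$ in the full sector, and $q_\zeta$ preserves it. Since $q_\zeta$ commutes with $h$, the limit $q_0$ preserves $\mathcal E$ and commutes there with $\hat M$.

*Step 2: the drain atoms radiate completely.* We prove by induction on $|A|$ that $q_0|A\rangle=0$ whenever $A\subseteq O_t$. This holds for $A=\emptyset$. For $A\neq\emptyset$, put
$$\phi_A=\sum_{i\in A}c_i|A\setminus i\rangle .$$
This vector is nonzero by (c).

If $A\ne O_t$, then (b) shows that $\nu_A$ is a simple eigenvalue of $h^0$ in its sector. The perturbed eigenvector is
$$|A\rangle+\zeta\sum_{i\in A}v_{\{i\}}\otimes|A\setminus i\rangle+o(\zeta).$$
The operator $J^-=J_c^-+\zeta\sum_i\sigma_i^-$ maps it to $\zeta\phi_A+o(\zeta)$. Apply (7) to this eigenvalue, divide by $\zeta^2$, and pass to the limit:
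$$\|\phi_A\|^2\langle A|q_0|A\rangle=\langle\phi_A,q_0\phi_A\rangle=0 .$$
The last equality is the induction hypothesis. Since $q_0\ge0$, we get $q_0|A\rangle=0$.

For the full sets, apply (7) to the range of $W$. As above, $J^-W|O_t\rangle=\zeta\phi_{O_t}+o(\zeta)$. For $s\in f'\otimes\mathcal D_n$, we have $J^-Ws=O(\mu)=o(\zeta)$, because $n\ge1$. The vectors $\phi_{O_t}$ are mutually orthogonal, so
$$\sum_t\|\phi_{O_t}\|^2\langle O_t|q_0|O_t\rangle=\sum_t\langle\phi_{O_t},q_0\phi_{O_t}\rangle=0 .$$
Hence $q_0|O_t\rangle=0$ for every $t$.

*Step 3: propagation to the stored states.* The space $\ker q_0\cap\mathcal E$ is $\hat M$-invariant and contains every $|O_t\rangle$. By (13), it contains every $f'\otimes y_t$. By (12), it contains $f'\otimes MD$ whenever it contains $f'\otimes D$. By (d), it contains all of $f'\otimes\mathcal D_n$. $\square$

### F. The main result

An *extension* of an ensemble is a Tavis-Cummings model that contains its atoms, with unchanged frequencies and couplings, together with finitely many other atoms. The values of $\omega_r$ and $\kappa$ may be chosen freely.

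**Theorem 4.1.** *Consider $N$ atoms with a common frequency and positive couplings, and let $1\le n\le N/2$. The following are equivalent.*

1. *The couplings are pairwise distinct.*
2. *For every $\varepsilon>0$, there are an extension, a stationary single-excitation dark state $f$ of the added atoms, and a compactly supported pulse shape $\xi$ such that*
$$p(f\otimes D,\xi)\ge1-\varepsilon\quad\text{for every unit vector }D\in\mathcal D_n.$$

*When these conditions hold, $3+m(n+1)$ added atoms suffice. For almost all couplings, this number is $n+4$.*

*Proof.* Suppose that $\Gamma_1=\Gamma_2$. The product of the dark states of the pairs $(1,2),\dots,(2n-1,2n)$ lies in $\mathcal D_n$ and is antisymmetric in atoms 1 and 2. By Theorem 3.1, it cannot be emptied in any extension. So 2) implies 1).

Now assume 1). Choose $r$, $k_0$ and $\gamma_0$ by Lemma 4.2. Choose $\gamma\ge\gamma_0$, $\nu$ and the $\nu_i$ by Lemma 4.4. Take $k$ and $x$ as in Lemma 4.2, and $\mu$ and $\delta$ as in Lemma 4.5.

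Let $\psi=f\otimes D$, and let $C_\zeta$ be the operator $C$ of Lemma 4.1. Along suitable sequences,
$$\langle G(z_\eta)\psi,QG(z_\eta)\psi\rangle\ \xrightarrow{\eta\to0}\ \langle C_\zeta\psi,q_\zeta C_\zeta\psi\rangle\ \xrightarrow{\zeta\to0}\ \langle C_c\psi,q_0C_c\psi\rangle .$$
By Lemmas 4.2 and 4.5 and the bound $0\le q_0\le I$, the last quantity is at most $\varepsilon/2$. Both limits are uniform over unit vectors $D$, since the spaces are finite-dimensional. Fix $\zeta$, and then $\eta$, so that the first quantity is at most $3\varepsilon/4$ for all such $D$.

All the states $\psi$ have energy $\eta\nu$. Let $\xi$ be a normalized rectangular pulse with carrier frequency $z_\eta-\eta\nu$. As its duration grows, the weight in (4) concentrates at $z_\eta$. Since $G(z)$ is continuous and isometric on the stored states, a sufficiently long pulse gives $p\ge1-\varepsilon$ for all $D$.

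The number of added atoms follows from the construction and Proposition A.2. $\square$

Writing is obtained from reading by time reversal, as in [11].

**Corollary 4.1.** *Under the equivalent conditions of Theorem 4.1, let $\varepsilon>0$. There are an extension with the stated number of atoms, a time $T$, single-photon states $|1_\xi\rangle$ and $|1_{\xi'}\rangle$, and linear maps $\mathsf W,\mathsf R$ from $\mathcal D_n$ to the $(n+2)$-photon states, with the following properties. For every unit vector $D\in\mathcal D_n$, the joint propagator $U$ over $[-T,T]$ satisfies*
$$\big\|U(|0\rangle\otimes\mathsf WD)-f\otimes D\otimes|1_{\xi'}\rangle\big\|^2\le\varepsilon,\tag{14}$$
$$\big\|U(f\otimes D\otimes|1_\xi\rangle)-|0\rangle\otimes\mathsf RD\big\|^2\le\varepsilon.\tag{15}$$
*Both $\mathsf W^\dagger\mathsf W$ and $\mathsf R^\dagger\mathsf R$ lie between $(1-\varepsilon)I$ and $I$. Under vacuum input, $f\otimes D$ changes only by a phase that does not depend on $D$.*

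*Proof.* Use the construction of Theorem 4.1 with $\varepsilon/2$. Let $|0\rangle\otimes\mathsf RD$ be the component of $U(f\otimes D\otimes|1_\xi\rangle)$ in which the system is unexcited. For large $T$, this gives (15) and the bounds on $\mathsf R^\dagger\mathsf R$.

Let $\Theta$ be the antiunitary involution that conjugates system coordinates in the occupation basis and acts on $l$-photon wave functions by
$$\varphi(t_1,\dots,t_l)\mapsto(-1)^l\,\overline{\varphi(-t_1,\dots,-t_l)} .$$
By the time-reversal principle for quantum stochastic evolutions [16], the time-reflected adjoint of the propagator for $(L,H)$ is the propagator for $(-L,-H)$. Only finitely many sectors occur here, so the coefficients are bounded. Since $L$ and $H$ are real, it follows that $\Theta U\Theta=U^\dagger$.

Put $\mathsf W=\Theta\mathsf R\Theta$ and $|1_{\xi'}\rangle=\Theta|1_\xi\rangle$. Then (15), applied to $\Theta D$, gives (14). The last assertion holds because the stored states are dark and have a common energy. $\square$

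**Remark 4.1.** For $N=2n$, $\dim\mathcal D_n=\frac1{n+1}\binom{2n}n$. For almost all couplings, the memory thus holds $N-O(\log N)$ qubits in $3N/2+4$ atoms. Its error does not grow with the storage time. The loaded system is also a photon multiplier: it emits nothing under vacuum input, and it answers $|1_\xi\rangle$ with $n+2$ photons with probability at least $1-\varepsilon$.

## V. Conclusion

Exchange symmetry of identical atoms is the only obstruction to emptying a stationary dark state with one photon. For an ensemble with a common frequency and distinct couplings, a static extension makes the release almost certain on the entire $n$-excitation dark subspace.

The proof takes several limits in succession, and the result is an existence theorem for the ideal model. We have not bounded the readout time or the sensitivity to parameter errors and additional losses. We also do not know whether a number of added atoms independent of $n$ would suffice.

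## Appendix

The first proposition is the standard effective Hamiltonian construction of Bloch [17]; see also [18, Ch. II].

**Proposition A.1.** *Let $A_0$ be a Hermitian matrix with eigenvalue $e$, eigenspace $\mathcal E$ and eigenprojection $\Pi_0$. Let $R$ equal $(e-A_0)^{-1}$ on $\mathcal E^\perp$ and zero on $\mathcal E$. Let $V$ depend analytically on finitely many parameters and vanish at the origin.*

*Near the origin, there is a unique map $W$ from $\mathcal E$ onto the spectral subspace of $A_0+V$ for the eigenvalues near $e$ such that $\Pi_0W=I$. This map is analytic. With $\hat A=\Pi_0VW$,*
$$(A_0+V)W=W(e+\hat A),\qquad W=I+R(VW-W\hat A).\tag{A.1}$$

*Proof.* The Riesz projection $\Pi_V$ is analytic and equals $\Pi_0$ at the origin. Hence $W=\Pi_V(\Pi_0\Pi_V|_{\mathcal E})^{-1}$ is the unique such map. Its range is invariant, so $(A_0+V)W=WX$ for some $X$. Applying $\Pi_0$ gives $X=e+\hat A$. Applying $R$ gives the second identity. $\square$

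**Proposition A.2.** *For $N$ atoms of a common frequency and $0\le n\le N/2$, we have $\dim\mathcal D_n=\binom Nn-\binom N{n-1}$. For almost all couplings, the compression of $Z$ to $\mathcal D_n$ has simple spectrum.*

*Proof.* A diagonal similarity turns $J^-$ into $\sum_j\sigma_j^-$. So $J^-$ maps sector $n$ of the atoms onto sector $n-1$ whenever $n\le(N+1)/2$. This gives the dimension, which is zero for $n=(N+1)/2$. It also shows that $\Pi=I-J^+(J^-J^+)^{-1}J^-$ is rational in the couplings.

The discriminants and resultants of the characteristic polynomials of the compressions are therefore rational in the couplings. When all $\Gamma_j=1$, the compressions to $\mathcal D_n$ and $\mathcal D_{n-1}$ are the scalars $n$ and $n-1$. Their spectra are thus disjoint for almost all couplings.

We now use induction on $N$; the case $n=0$ is trivial. Let $1\le n\le(N+1)/2$. Choose $\Gamma_1,\dots,\Gamma_N$ so that the spectra on $\mathcal D_n$ and $\mathcal D_{n-1}$ are simple and disjoint. Add an atom and let $\Gamma_{N+1}\to0$.

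At $\Gamma_{N+1}=0$, the map $J^-$ on sector $n$ is still surjective, so its kernel varies continuously there. The limiting kernel is
$$(\mathcal D_n\otimes|g\rangle)\oplus(\mathcal D_{n-1}\otimes|e\rangle),$$
where $|g\rangle$ and $|e\rangle$ are the two states of the new atom. On this space, the compression of $Z$ has simple spectrum. The discriminant for $N+1$ atoms is therefore not identically zero. $\square$

## References

[1] R. H. Dicke, "Coherence in spontaneous radiation processes," *Phys. Rev.*, vol. 93, p. 99, 1954.

[2] M. Tavis and F. W. Cummings, "Exact solution for an N-molecule–radiation-field Hamiltonian," *Phys. Rev.*, vol. 170, p. 379, 1968.

[3] Z. Dong, G. Zhang, A.-G. Wu, and R.-B. Wu, "On the dynamics of the Tavis-Cummings model," arXiv:2110.14174, 2021.

[4] N. Yamamoto and M. R. James, "Zero-dynamics principle for perfect quantum memory in linear networks," *New J. Phys.*, vol. 16, 073032, 2014.

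[5] H. Chang, K.-I. Chu, I. A. Yu, Y.-H. Lin, and Y.-F. Chen, "Quantum memory in an effective Λ-type system using dynamic detuning control of a superconducting qubit pair," arXiv:2609.34201, 2026.

[6] M. Zanner et al., "Coherent control of a multi-qubit dark state in waveguide quantum electrodynamics," *Nature Phys.*, vol. 18, p. 538, 2022.

[7] R. Holzinger et al., "Control of localized single- and many-body dark states in waveguide QED," *Phys. Rev. Lett.*, vol. 129, 253601, 2022.

[8] F. Giovine-López, F. M. Quinteros, P. Barberis-Blostein, and P. Solano, "Multiple-excitation bound states in the continuum in waveguide QED with delay," arXiv:2612.08708, 2026.

[9] A. Wierzchucka, F. Piazza, and P. W. Claeys, "Integrability, multifractality, and two-photon dynamics in disordered Tavis-Cummings models," arXiv:2312.03833, 2023.

[10] F. Hanamura, S. Bao, J. L. Yoo, A. Auffèves, and S. Touzard, "Inhomogeneous light-matter coupling as a resource for noiseless quantum memories," arXiv:2605.26783, 2026.

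[11] M. Cotrufo and A. Alù, "Single-photon embedded eigenstates in coupled cavity-atom systems," arXiv:1805.03287, 2018.

[12] G. Calajó, Y.-L. L. Fang, H. U. Baranger, and F. Ciccarello, "Exciting a bound state in the continuum through multiphoton scattering plus delayed quantum feedback," *Phys. Rev. Lett.*, vol. 122, 073601, 2019.

[13] R. Trivedi, D. Malz, S. Sun, S. Fan, and J. Vučković, "Optimal two-photon excitation of bound states in non-Markovian waveguide QED," *Phys. Rev. A*, vol. 104, 013705, 2021.

[14] E. B. Davies, "Markovian master equations," *Commun. Math. Phys.*, vol. 39, p. 91, 1974.

[15] L.-M. Duan and H. J. Kimble, "Scalable photonic quantum computation through cavity-assisted interactions," *Phys. Rev. Lett.*, vol. 92, 127902, 2004.

[16] J.-L. Journé, "Structure des cocycles markoviens sur l'espace de Fock," *Probab. Theory Relat. Fields*, vol. 75, p. 291, 1987.

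[17] C. Bloch, "Sur la théorie des perturbations des états liés," *Nucl. Phys.*, vol. 6, p. 329, 1958.

[18] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
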